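\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\def\x{\bm{x}}
\def\z{\bm{z}}
\def\ba{\bm{a}}
\def\D{\mathcal{D}}
\def\X{\mathcal{X}}
\def\E{\mathcal{E}}
\def\cP{\mathcal{P}}
\def\cB{\mathcal{B}}
\def\eps{\varepsilon}
\def\tth{\tilde{\theta}}
\def\tN{\tilde{N}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{On the Exact Cost of Random Noisy Labels\\ For Nearest Neighbor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nearest neighbor rules can be corrected for labels that are flipped at random with unknown class-dependent proportions $\tau_+$ and $\tau_-$. The best available bounds for such rules are known to be tight only up to logarithmic factors, only for part of the parameter range, and only for fixed noise. We determine the minimax excess error up to a constant factor under H\"older, margin, tail and anchor conditions, uniformly in the sample size $n$ and the noise. These enter through the single quantity $N=n(1-\tau_+-\tau_-)^2/(1-(\tau_+-\tau_-)^2)$. The error is the sum of a classification term and a noise estimation term. The second term carries a logarithm that no algorithm can avoid, so unknown noise is strictly harder than known noise even when the marginal distribution is bounded from below. There is one exceptional regime of light tails, in which the logarithm disappears and the previously known rate can be improved polynomially. We also give a nearest neighbor rule without tuning parameters. Outside a boundary case it attains the minimax rate, up to a logarithm in the exceptional regime which we prove to be the price of adaptation.
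\end{abstract}

\section{Introduction}
The $k$-nearest neighbor rule predicts by a local vote, and voting tends to cancel independent errors in the labels. In the random noise model of \citet{AL88} with class-dependent proportions, a positive label is flipped with probability $\tau_+$ and a negative label with probability $\tau_-$. The errors then cancel only if the vote is compared with the shifted threshold $(1+\tau_--\tau_+)/2$, which is usually unknown.

\citet{GYZ16} analyzed this problem for a Lipschitz conditional probability and an arbitrary marginal distribution on $[0,1]^d$. Their main theorem bounds the excess error of $k$-nearest neighbor by the mass of a set of hard instances, which need not vanish under asymmetric noise, plus a remainder of order $k^{-1/2}+(k/n)^{1/(d+1)}$. The remainder is at best of order $n^{-1/(d+3)}$. They introduced the Robust $k$-Nearest Neighbor (R$k$NN) rule, which shifts the threshold, and proved its consistency for known noise proportions. \citet{RK19a,RK19b} later obtained rates for unknown proportions under Tsybakov's margin condition, and showed them to be optimal in $n$ up to logarithmic factors in a range of parameters. To our knowledge, these are the strongest results on the problem. They do not decide whether ignorance of the noise costs anything when the exponents agree, and they do not identify the optimal dependence on the noise.

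We settle both questions. Our contributions are the following.
\begin{itemize}
\item We prove upper and lower bounds on the minimax excess error that match up to a constant independent of $n$, $\tau_+$ and $\tau_-$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). They improve both sides of the result of \citet{RK19b}. The logarithm in the classification term is removed, the logarithm in the noise estimation term is shown to be necessary, and the polynomial rate is improved for light tails.
\item We identify the effective sample size $N=n(1-\tau_+-\tau_-)^2/(1-(\tau_+-\tau_-)^2)$. In the setting of \citet{GYZ16} with known noise, the optimal excess error is of order $N^{-1/(d+2)}$, and of order $N^{-(1+\alpha)/(d+2+\alpha)}$ under a margin condition with exponent $\alpha$.
\item We propose the Balanced Robust $k$-Nearest Neighbor (BR$k$NN) rule, prove a distribution-dependent bound for it (Theorem~\ref{thm:dd}), and show that it adapts optimally to all parameters outside one boundary case (Theorems~\ref{thm:price} and~\ref{thm:adapt}).
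\end{itemize}

\noindent\textbf{Related Work}

The noise proportions are identifiable when the conditional probability has infimum $0$ and supremum $1$ \citep{BFHPS16,MROW15}. They can then be read off the extreme values of the corrupted conditional probability \citep{LT16,MROW15}; see \citet{JMZS26} for recent work on estimating the noise with many classes. \citet{RK19a} proved that R$k$NN with estimated proportions attains the noise-free rate up to a logarithm under measure-smoothness. \citet{RK19b} introduced, up to small changes, the class of distributions that we study, and estimated the extreme values by confidence bounds. \citet{CFS20} studied uncorrected classifiers under imperfect labels.

For clean labels, distribution-dependent bounds for nearest neighbor are due to \citet{CD14}, and rates under margin and tail conditions to \citet{AT07}, \citet{GKM16} and \citet{ZL21}. \citet{RCS21} obtained rates up to logarithms in a transfer model that includes label noise and uses some clean data. For classes of finite VC-dimension, symmetric noise is known to cost a factor $(1-2\tau)^{-2}$ in sample size, a phenomenon going back to \citet{AL88}, while one-sided noise costs only a factor of order $(1-\tau)^{-1}$ \citep{CKMP23}. Our quantity $N$ interpolates between the two.

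Section~\ref{sec:pre} fixes the setting, and Section~\ref{sec:theory} states the minimax rates. Section~\ref{sec:alg} describes BR$k$NN. Section~\ref{sec:pf} contains the proofs, and Section~\ref{sec:con} lists what remains open.

\section{Preliminaries}\label{sec:pre}
Let $\X$ be a separable metric space with closed balls $B(\x,r)$, and let $\D$ be a distribution on $\X\times\{0,1\}$. Write $\mu$ for its marginal on $\X$, $\X_\mu$ for the support of $\mu$, $\eta(\x)=\Pr[y=1|\x]$ and $\Delta(\x)=|\eta(\x)-1/2|$. With $I[\cdot]$ the indicator function and $h^*=I[\eta\geq1/2]$ the Bayes classifier, the excess error of a hypothesis $h$ is
\[
\E(h)=R_\D(h)-R^*_\D=2\int\Delta\,I[h\neq h^*]\,d\mu .
\]
The learner sees $n$ i.i.d.\ pairs $(\x_i,\hat y_i)$. Each is drawn from $\D$ and then has its label flipped, with probability $\tau_+$ if it is $1$ and $\tau_-$ if it is $0$. We assume $\tau_++\tau_-<1$ and set
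\[
\theta_0=\tau_-,\quad \theta_1=1-\tau_+,\quad \rho=\theta_1-\theta_0,\quad \theta=\frac{\theta_0+\theta_1}{2},\quad \sigma^2=4\theta(1-\theta).
\]
The corrupted conditional probability is $\hat\eta=\theta_0+\rho\eta=\theta+\rho(\eta-1/2)$. The \emph{effective sample size} is
\[
N=\frac{n\rho^2}{\sigma^2}=\frac{n(1-\tau_+-\tau_-)^2}{1-(\tau_+-\tau_-)^2}.
\]
It equals $n(1-2\tau)^2$ for symmetric noise $\tau$, and $n(1-\tau)/(1+\tau)$ for one-sided noise $\tau$. Note that $\rho\leq2\min\{\theta,1-\theta\}\leq\sigma^2\leq1$. Hence $N\leq n$, and for $p\in[0,1]$,
\begin{equation}\label{eq:var}
|p-\theta|\leq a\rho\quad\Longrightarrow\quad (1-2a)_+^2\,\sigma^2\leq4p(1-p)\leq(1+2a)^2\sigma^2 .
\end{equation}

Fix $d>0$, and define the lower density
\[
\omega(\x)=\inf_{0<r\leq1}\mu(B(\x,r))/r^d\in[0,1].
\]
Given $L\geq1$ and exponents $\beta\in(0,1]$, $\alpha\in[0,\infty)$, $\gamma\in(0,\infty]$ and $\kappa\in[0,\infty]$, let $\cP$ be the class of distributions $\D$ with the following four properties.
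\begin{itemize}
\item[(H)] \emph{H\"older:} $|\eta(\x)-\eta(\x')|\leq L\operatorname{dist}(\x,\x')^\beta$ for $\x,\x'\in\X_\mu$.
\item[(M)] \emph{Margin:} $\mu(\Delta\leq t)\leq Lt^\alpha$ for $t>0$.
\item[(T)] \emph{Tail:} $\mu(\omega<w)\leq(Lw)^\gamma$ for $w>0$. For $\gamma=\infty$, this means $\omega\geq1/L$ almost everywhere.
\item[(A)] \emph{Anchor:} for each $t\in(0,1)$ and $y\in\{0,1\}$, some $\x\in\X_\mu$ has $|\eta(\x)-y|\leq t$ and $\omega(\x)\geq t^\kappa/L$.
\end{itemize}
For $\kappa=\infty$, condition (A) is the bare identifiability condition $\inf_{\X_\mu}\eta=0$, $\sup_{\X_\mu}\eta=1$. Up to constants, these are the assumptions of \citet{RK19b}, whose range exponent is $1/\kappa$. They impose the margin condition only on $\{0<\Delta\leq t\}$; we call this version (M$'$).

Write $s=d/\beta$. Whenever $\cP$ appears, we assume
\begin{equation}\label{eq:standing}
\alpha(1-1/\gamma)\leq s,\qquad\text{and}\qquad\kappa<\infty\ \text{ if }\gamma\leq1 .
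\end{equation}
The first condition is automatic for $\gamma\leq1$, and is the usual condition $\alpha\beta\leq d$ for $\gamma=\infty$. The letters $c$ and $C$ denote positive constants that depend only on $L$, $d$ and the exponents, and may change from line to line. They never depend on $n$, $\tau_+$ or $\tau_-$. Ties in distance are broken by index.

\section{Theoretical Analysis}\label{sec:theory}
Two rates describe the problem. The first is the cost of classification:
\[
\eps=N^{-\frac{1}{2+s+\alpha/\gamma}},\qquad
\Phi(N)=\begin{cases}\eps^{1+\alpha}&\text{if }\gamma(2+s)>1,\\ N^{-\gamma}\log N&\text{if }\gamma(2+s)=1,\\ N^{-\gamma}&\text{if }\gamma(2+s)<1.\end{cases}
\]
The second is the cost of estimating the noise. Put $\kappa_*=\kappa$ if $\gamma\leq1$, and $\kappa_*=\min\{\kappa,s/(\gamma-1)\}$ if $\gamma>1$. Call the exponents \emph{saturated} if $1<\gamma<\infty$ and $\kappa\geq s/(\gamma-1)$. Then
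\[
\nu=\frac{1+\alpha}{2+s+\kappa_*},\qquad
\Psi(N)=\begin{cases}N^{-\nu}&\text{if the exponents are saturated},\\ (\log N/N)^{\nu}&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{thm:upper}
The following hold whenever $N\geq3$, also with (M$'$) in place of (M).
\begin{itemize}
\item[(i)] There is a classifier $h$, depending on $\beta$, $\tau_+$ and $\tau_-$, such that $E[\E(h)]\leq C\Phi(N)$ for every $\D$ satisfying (H), (M) and (T).
\item[(ii)] There is a classifier $h$, depending only on $d$ and the exponents, such that
\[
E[\E(h)]\leq C\big(\Phi(N)+\Psi(N)\big)
\]
for every $\D\in\cP$ and all noise proportions.
\end{itemize}
\end{theorem}

The matching lower bound holds near every pair of noise proportions, even if $\tau_-$ is revealed to the learner. For a class $\mathcal Q$ of distributions, let $W(h,\mathcal Q)$ be the supremum of $E[\E(h)]$ over $\D\in\mathcal Q$ and over the noise proportions $(\tau_+',\tau_-)$ with $\tau_+\leq\tau_+'\leq\tau_++\rho/2$. By Eqn.~\eqref{eq:var}, the effective sample sizes of all these pairs lie in $[N/9,9N]$.

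\begin{theorem}\label{thm:lower}
Let $\X=\mathbb R^d$, and let $L\geq L_0$, where $L_0$ depends only on $d$ and the exponents. For all $n,\tau_+,\tau_-$ with $N\geq3$ and every classifier $h$,
\[
\text{(i)}\ \ \sup_{\D\in\cP}E[\E(h)]\geq c\,\Phi(N),\qquad\qquad
\text{(ii)}\ \ W(h,\cP)\geq c\big(\Phi(N)+\Psi(N)\big).
\]
For $\gamma\geq1$, the same holds with $\X=[0,1]^d$.
\end{theorem}

The minimax rate is therefore $\Phi(N)$ for known noise and $\Phi(N)+\Psi(N)$ for unknown noise. The proofs are in Sections~\ref{sec:pf:upper} and~\ref{sec:pf:lower}. In our notation, the rate of \citet{RK19b} is
\begin{equation}\label{eq:RK}
n^{-\frac{1+\alpha}{2+s+\max\{\alpha/\gamma,\,\kappa\}}} .
\end{equation}
They proved it as a lower bound for $\gamma\leq1$ and $\alpha\beta\leq d$, and their upper bound has additional logarithmic factors. Our results differ as follows.
\begin{itemize}
\item If $\gamma(2+s)>1$ and $\kappa<\alpha/\gamma$, then no logarithm is needed, and unknown noise costs only a constant factor.
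\item If $\kappa\geq\alpha/\gamma$ and $\gamma\leq1$, then the lower bound \eqref{eq:RK} cannot be attained: a factor $(\log n)^\nu$ is necessary.
\item If $\gamma>1$ and $\kappa>s/(\gamma-1)$, then the minimax rate is polynomially faster than \eqref{eq:RK}. Identifiability alone gives a polynomial rate.
\item If $\gamma(2+s)\leq1$, then $\Phi$ takes a form that is absent from \eqref{eq:RK}. \citet{ZL21} found the same three cases for clean labels under second-order smoothness, with the critical logarithm in the upper bound only.
\end{itemize}

Every marginal on the cube satisfies (T) with $\gamma=1$. We thus obtain the optimal form of the bounds of \citet{GYZ16}, including the case of a margin condition, which they left for future study.

\begin{corollary}\label{cor}
Let $\X=[0,1]^d$ and $L\geq L_0$. Consider all distributions with $L$-Lipschitz $\eta$ that satisfy (M), which is no restriction for $\alpha=0$.
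\begin{itemize}
\item[(i)] For known noise, the minimax excess error is of order $N^{-\frac{1+\alpha}{2+d+\alpha}}$. For unknown noise under (A) with $\kappa<\infty$, it is of the same order if $\kappa<\alpha$, and of order $(\log N/N)^{\frac{1+\alpha}{2+d+\kappa}}$ if $\kappa\geq\alpha$.
\item[(ii)] Suppose in addition that $\alpha\leq d$, $\omega\geq1/L$ almost everywhere, $\inf_{\X_\mu}\eta=0$ and $\sup_{\X_\mu}\eta=1$. Then the minimax excess error is of order $N^{-\frac{1+\alpha}{2+d}}$ for known noise, and $(\log N/N)^{\frac{1+\alpha}{2+d}}$ for unknown noise.
\end{itemize}
\end{corollary}

The hard distributions behind part (ii) are measure-smooth on their support, with exponent $1/d$. Hence the logarithmic loss in the bound of \citet{RK19a} for R$k$NN cannot be eliminated by any algorithm. The dependence on the noise can be improved, however. Their analysis multiplies the estimation error of $\hat\eta$ by $1/\rho$, which gives a factor $\rho^{-(1+\alpha)}$, whereas the optimal factor is $(\sigma/\rho)^{2(1+\alpha)/(2+d)}$.

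In the saturated case, the classifier of Theorem~\ref{thm:upper}(ii) is tuned to the class. The next result, proved in Section~\ref{sec:pf:price}, shows that a classifier must pay the logarithm if it is also to benefit from good anchors. Let $\cP_0\subset\cP$ be the subclass in which (A) holds with $\kappa=0$.

\begin{theorem}\label{thm:price}
In the setting of Theorem~\ref{thm:lower}, let the exponents be saturated and let $\xi>0$. There are $c_\xi,N_\xi>0$, independent of $n$ and of the noise, such that for $N\geq N_\xi$ and every classifier $h$,
\[
W(h,\cP_0)\leq N^{-\nu-\xi}\quad\Longrightarrow\quad W(h,\cP)\geq c_\xi(\log N/N)^\nu .
\]
\end{theorem}

If $\alpha(1-1/\gamma)<s$, then $\alpha/\gamma<\kappa_*$ in the saturated case, so the minimax rate over $\cP_0$ is polynomially smaller than $N^{-\nu}$. The theorem then applies to every classifier that is rate-optimal over $\cP_0$.

\section{The BR$k$NN Approach}\label{sec:alg}
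Like R$k$NN, our rule compares a local vote with an estimate of $\theta$. We split the sample into three blocks of $m=\lfloor n/3\rfloor$ examples. For $N\geq3$ we have $m\geq n/5$, and so
\begin{equation}\label{eq:m}
m\geq m\rho^2/\sigma^2\geq N/5 .
\end{equation}

The first block estimates the noise. Let $\varphi(p)=\arcsin\sqrt p$. For integers $0\leq j\leq\log_2m$ and $1\leq i\leq\min\{m,4^j\}$, put $k_j=\lceil m/2^j\rceil$. Let $Y_{ij}$ be the average label of the $k_j$ nearest neighbors of $\x_i$ in this block, $\x_i$ itself being eligible. Define
\begin{equation}\label{eq:ends}
\tth_0=\sin^2\Big(\min_{i,j}\big\{\varphi(Y_{ij})+\sqrt{3j/k_j}\big\}\Big),\qquad
\tth_1=\sin^2\Big(\max_{i,j}\big\{\varphi(Y_{ij})-\sqrt{3j/k_j}\big\}\Big).
\end{equation}
The term $j=0$ shows that both angles lie in $[0,\pi/2]$ and that $\tth_0\leq\tth_1$. If $\tth_0<\tth_1$, we set
\begin{equation}\label{eq:est}
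\tth=\frac{\tth_0+\tth_1}{2},\qquad \tN=\frac{n(\tth_1-\tth_0)^2}{4\tth(1-\tth)} .
\end{equation}
Maximizing a lower confidence bound is the idea of \citet{RK19b}, and we modify it in two ways. The transform $\varphi$ adjusts the bound to the unknown variance. The number of centers and the penalty depend on the scale, as in multiscale testing \citep{DS01}, which replaces $\log n$ by $\log N$.

The second block votes. Let $r_k(\x)$ be the distance from $\x$ to its $k$-th nearest neighbor in this block. For an exponent $b\in(0,1]$, let
\begin{equation}\label{eq:k}
k_b(\x)=\max\{k\leq m\colon \tN\,k\,r_k(\x)^{2b}\leq m\},
\end{equation}
with $k_b(\x)=1$ if the set is empty. Let $h_b(\x)=1$ if the average label of the $k_b(\x)$ nearest neighbors is at least $\tth$, and $h_b(\x)=0$ otherwise. This balances bias against variance at each point, in the spirit of \citet{K11}, \citet{GKM16} and \citet{ZL21}. The choice does not look at the voting labels, so it needs no union bound over $k$.

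The third block selects $b$ from a finite set $\cB$. If $\beta$ is known we take $\cB=\{\beta\}$. Otherwise we take the \emph{default grid} $\cB=\{1/J,2/J,\ldots,1\}$, where $J=\lceil\log(e+\tN)\rceil$.

\begin{algorithm}
\caption{Balanced Robust $k$-Nearest Neighbor (BR$k$NN)}
\textbf{Input}: a corrupted sample, split into three blocks of size $m$
\begin{algorithmic}[1]
\STATE Compute $\tth_0$ and $\tth_1$ from the first block by Eqn.~\eqref{eq:ends}; if they are equal, return $h\equiv0$
\STATE Compute $\tth$ and $\tN$ by Eqn.~\eqref{eq:est}
\STATE For each $b\in\cB$, form $h_b$ from the second block by Eqn.~\eqref{eq:k}
\STATE Choose $b\in\cB$ to minimize the sum of $(\tth-\hat y_i)\,h_b(\x_i)$ over the third block
\end{algorithmic}
\textbf{Output}: the hypothesis $h=h_b$
\end{algorithm}

Our first guarantee assumes only smoothness. It measures the quality of the anchors by
\[
q(u)=\min_{y\in\{0,1\}}\ \sup\Big\{\mu\big(B(\x,(u/12L)^{1/\beta})\big)\colon \x\in\X_\mu,\ |\eta(\x)-y|\leq u/4\Big\},
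\]
where $\sup\emptyset=0$. This function is nondecreasing.

\begin{theorem}\label{thm:dd}
There are absolute constants $c_0,K_0,K_1>0$ with the following property. Suppose that (H) holds and $N\geq3$, and let $h$ be the output of BR$k$NN with $\cB=\{\beta\}$. Put
\[
\delta_N=\inf\{u\in(0,1/4]\colon Nu^2q(u)>K_0\log N\},\qquad\inf\emptyset=1/4 .
\]
Then for every $d>0$ and $u\geq\delta_N$,
\[
E[\E(h)]\leq4u\,\mu(0<\Delta\leq2u)+\frac{4K_1}{Nu}+6\int\Delta\exp\Big(-\frac{c_0\Delta^2}{L^2}(N\omega)^{\frac{2}{2+s}}\Big)d\mu .
\]
\end{theorem}

With the default grid, the algorithm needs no knowledge of $L$, $d$, the exponents or the noise.

\begin{theorem}\label{thm:adapt}
Let $\alpha(1-1/\gamma)<s$, and let $h$ be the output of BR$k$NN with the default grid. For every $\D\in\cP$ and all $n,\tau_+,\tau_-$ with $N\geq3$,
\[
E[\E(h)]\leq C\big(\Phi(N)+(\log N/N)^\nu\big).
\]
\end{theorem}

For unsaturated exponents, this is the minimax rate. For saturated exponents, it is the best rate that Theorem~\ref{thm:price} allows. The two theorems are proved in Sections~\ref{sec:pf:dd} and~\ref{sec:pf:adapt}.

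\section{Proofs}\label{sec:pf}
We start with Theorem~\ref{thm:dd}, on which the other upper bounds rest. We often use Chernoff's bound in the following form: a binomial variable with mean at least $M$ is smaller than $M/2$ with probability at most $e^{-M/8}$. Write
\[
U=\max\{|\tth_0-\theta_0|,|\tth_1-\theta_1|\}/\rho .
\]
If $U\leq1/4$, then $(\tth_1-\tth_0)/\rho\in[1/2,3/2]$. Together with Eqn.~\eqref{eq:var}, this gives
\begin{equation}\label{eq:good}
|\tth-\theta|\leq\rho U\quad\text{and}\quad N/9\leq\tN\leq9N\qquad\text{whenever }U\leq1/4 .
\end{equation}
Since $\varphi'(p)=(4p(1-p))^{-1/2}$, Eqn.~\eqref{eq:var} also gives
\begin{equation}\label{eq:slope}
|\varphi(p)-\varphi(p')|\geq|p-p'|/(3\sigma)\qquad\text{for }p,p'\in[\theta-\rho,\theta+\rho]\cap[0,1].
\end{equation}

\subsection{Proof of Theorem~\ref{thm:dd}}\label{sec:pf:dd}
Instances with $\Delta\leq2u$ contribute at most $4u\,\mu(0<\Delta\leq2u)$. Fix $\x\in\X_\mu$ with $\Delta=\Delta(\x)>2u$, so that $\delta_N<\Delta/2\leq1/4$. Lemma~\ref{lem:noise} below gives $\Pr[U>\Delta/2]\leq4K_1/(N\Delta^2)$. If $U\leq\Delta/2$, then by Eqn.~\eqref{eq:good} we may apply Lemma~\ref{lem:vote} conditionally on the first block. Therefore
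\[
\Pr[h(\x)\neq h^*(\x)]\leq\frac{4K_1}{N\Delta^2}+3\exp\Big(-\frac{c_0\Delta^2}{L^2}(N\omega(\x))^{\frac{2}{2+s}}\Big).
\]
Multiplying by $2\Delta$ and integrating over $\{\Delta>2u\}$ proves the theorem.\qed

The first lemma is a variant of the inequalities of \citet{O59}.

\begin{lemma}\label{lem:arcsin}
Let $Y$ be the average of $k$ independent Bernoulli variables, and let $p=E[Y]$ and $v\geq0$. Each of the events $\varphi(Y)\geq\varphi(p)+v$ and $\varphi(Y)\leq\varphi(p)-v$ has probability at most $e^{-kv^2}$.
\end{lemma}
\begin{proof}
By symmetry, it suffices to treat the first event. We may assume that $\varphi(p)+v=\varphi(p')$ for some $p'\in[p,1]$. By \citet[Theorem~1]{H63}, $\Pr[Y\geq p']\leq\exp(-k\operatorname{kl}(p',p))$, where $\operatorname{kl}$ is the Kullback--Leibler divergence between Bernoulli distributions. Jensen's inequality gives
\[
\operatorname{kl}(p',p)\geq-2\log\big(\sqrt{pp'}+\sqrt{(1-p)(1-p')}\big)=-2\log\cos v\geq v^2 .\qedhere
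\]
\end{proof}

\begin{lemma}\label{lem:noise}
Under (H), we have $\Pr[U>u]\leq K_1/(Nu^2)$ for $\delta_N<u\leq1/4$.
\end{lemma}
\begin{proof}
Take $K_0=34560$ and put $z=Nu^2$. As $q$ is nondecreasing, $z\geq z\,q(u)>K_0\log N\geq K_0\log z$, and in particular $z>e$. We treat $\tth_1$; exchanging the labels gives the same bounds for $\tth_0$.

\emph{Overestimation.} Let $v=\rho u/(3\sigma)$. If $\tth_1>\theta_1+\rho u$, then by Eqn.~\eqref{eq:slope} some pair $(i,j)$ has $\varphi(Y_{ij})\geq\varphi(\theta_1)+\sqrt{3j/k_j}+v$. Given the instances, $Y_{ij}$ is an average of independent Bernoulli variables with mean at most $\theta_1$. By Lemma~\ref{lem:arcsin}, Eqn.~\eqref{eq:m}, $e^3\geq16$ and $e^{-t}\leq1/t$, the probability is at most
\[
\sum_{j\geq0}4^je^{-3j-k_jv^2}\leq\sum_{j\geq0}4^{-j}\frac{2^j}{mv^2}\leq\frac{90}{z}.
\]

\emph{Underestimation.} Let $p=K_0(\log z)/z<q(u)$ and $r=(u/12L)^{1/\beta}$. Choose $\x^*\in\X_\mu$ with $\eta(\x^*)\geq1-u/4$ and $\mu(B(\x^*,r))\geq p$. Choose $j$ with $p/8<2^{-j}\leq p/4$. Eqn.~\eqref{eq:m} gives
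\[
mp\geq mp\rho^2u^2/\sigma^2\geq(K_0/5)\log z .
\]
Hence $2^j<8/p\leq\min\{m,z\}$ and $mp/8\leq k_j\leq mp/2$. Now let $v=\rho u/(12\sigma)$. Then
\begin{equation}\label{eq:pen}
k_jv^2\geq K_0(\log z)/5760=6\log z\geq3j .
\end{equation}
The ball $B(\x^*,r)$ contains fewer than $k_j$ instances of the block with probability at most $e^{-mp/8}\leq1/z$. It contains none of the first $\min\{m,4^j\}$ instances with probability at most
\[
\max\{e^{-mp},e^{-16/p}\}\leq\max\{1/z,p^2\}\leq K_0^2/z .
\]
Condition on instances for which neither happens, and let $\x_i$ be the first instance in the ball. Its $k_j$ nearest neighbors lie within $2r$ of $\x_i$, and thus within $3r$ of $\x^*$. By (H), they all have $\eta\geq1-u/2$. The conditional mean $\bar p$ of $Y_{ij}$ is therefore at least $\theta_1-\rho u/2$, and Eqn.~\eqref{eq:slope} gives $\varphi(\bar p)\geq\varphi(\theta_1-\rho u)+2v$. By Lemma~\ref{lem:arcsin} and Eqn.~\eqref{eq:pen}, with probability at least $1-1/z$,
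\[
\varphi(\tth_1)\geq\varphi(Y_{ij})-\sqrt{3j/k_j}\geq\varphi(\bar p)-2v\geq\varphi(\theta_1-\rho u).
\]
The lemma follows with $K_1=2(92+K_0^2)$.
\end{proof}

\begin{lemma}\label{lem:vote}
Assume (H), and let $0<b\leq\beta$ and $\x\in\X_\mu$ with $t=\Delta(\x)>0$. Form $h_b$ with fixed numbers $\tth$ and $\tN$ such that $|\tth-\theta|\leq\rho t/2$ and $N/9\leq\tN\leq9N$. Then, with $c_0=1/12960$,
\[
\Pr[h_b(\x)\neq h^*(\x)]\leq3\exp\Big(-\frac{c_0t^2}{L^2}(N\omega(\x))^{\frac{2b}{2b+d}}\Big).
\]
\end{lemma}
\begin{proof}
Since $L\geq1$ and $\eta\in[0,1]$, condition (H) also holds with exponent $b$. Put $w=\omega(\x)$ and $z=t^2(Nw)^{2b/(2b+d)}$. The bound is trivial unless $z\geq(52L)^2$, which we now assume. Let $r=(9Nw)^{-1/(2b+d)}$, so that $r^{2b}\leq t^2/z\leq1$. By Eqn.~\eqref{eq:m},
\[
M:=mwr^d=\frac{m}{9Nr^{2b}}\geq\frac{\sigma^2z}{45\rho^2t^2}\geq2 .
\]
Let $k_0=\lceil M/2\rceil\leq M$. With probability at least $1-e^{-M/8}\geq1-e^{-c_0z}$, we have $r_{k_0}(\x)\leq r$. Condition on instances for which this holds. Then $\tN k_0r_{k_0}(\x)^{2b}\leq9NMr^{2b}=m$, so $k=k_b(\x)$ is at least $k_0$. Moreover,
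\[
r_k(\x)^{2b}\leq\frac{m}{\tN k_0}\leq\frac{18m}{NM}=162\,r^{2b},\qquad\text{whence}\qquad Lr_k(\x)^b\leq\frac{13Lt}{\sqrt z}\leq\frac t4 .
\]
Suppose that $\eta(\x)>1/2$; the other case is symmetric. The conditional mean of the vote is at least $\theta+3\rho t/4\geq\tth+\rho t/4$. By Eqn.~\eqref{eq:slope} and Lemma~\ref{lem:arcsin}, the vote is at most $\tth$ with probability at most $\exp(-k_0\rho^2t^2/(144\sigma^2))\leq e^{-c_0z}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:pf:upper}
Since $\E\leq1$, we may assume that $N$ exceeds any given constant. For $\gamma<\infty$ we have $\eps^{1+\alpha}=N^{-\gamma}\eps^{1-\gamma(2+s)}$. With Eqn.~\eqref{eq:standing}, this shows that in all cases
\begin{equation}\label{eq:small}
1/N\leq1/(N\eps)=\eps^{1+s+\alpha/\gamma}\leq\eps^{1+\alpha}\leq\Phi(N).
\end{equation}

\emph{Known noise.} Use $h_\beta$ with $\tth=\theta$ and $\tN=N$. Lemmas~\ref{lem:vote} and~\ref{lem:int} give part (i).

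\emph{Unsaturated exponents.} Condition (A) gives $q(u)\geq cu^{s+\kappa}$ for $u\leq1/4$. If $\gamma>1$, then (A) and Lemma~\ref{lem:mass} also give $q(u)\geq cu^{s+s/(\gamma-1)}$. Hence, for all exponents,
\begin{equation}\label{eq:delta}
\delta_N\leq C(\log N/N)^{1/(2+s+\kappa_*)} .
\end{equation}
Apply Theorem~\ref{thm:dd} with $u=\max\{\delta_N,\eps\}$. By (M$'$), Eqn.~\eqref{eq:small} and Lemma~\ref{lem:int}, we get $E[\E(h)]\leq C(\Phi(N)+(\log N/N)^\nu)$, as required.

\emph{Saturated exponents.} Here few balls have nearly minimal mass, and so the extreme values can be estimated without a penalty. Let
\[
D=\frac{d\gamma}{\gamma-1}=\beta(s+\kappa_*),\qquad\delta=N^{-\frac1{2+s+\kappa_*}},\qquad\ell=\tN^{-\frac1{2\beta+D}} .
\]
Select greedily a maximal set $Z$ of instances of the first block whose mutual distances exceed $\ell$. For $\z\in Z$, let $Y_{\z}$ be the average label of the \emph{third} block in $B(\z,\ell)$, or $1/2$ if there is none. We output $h_\beta$ with $\tN$ unchanged and with the threshold $\tth$ replaced by
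\[
\theta'=\big(\min\nolimits_{\z}Y_{\z}+\max\nolimits_{\z}Y_{\z}\big)/2 .
\]
We claim that
\begin{equation}\label{eq:claim}
\Pr[U\leq1/4,\ |\theta'-\theta|>\rho u]\leq Ce^{-cu^2/\delta^2}\qquad\text{for }36L\delta\leq u\leq1/4 .
\end{equation}

Condition on a first block with $U\leq1/4$. By Eqn.~\eqref{eq:good}, $\delta/3\leq\ell^\beta\leq3\delta\leq1$, and so $N\ell^D\geq c/\delta^2$. Put $p_{\z}=\mu(B(\z,\ell))$. The balls $B(\z,\ell/2)$ are disjoint, and each has mass at least $c\ell^D$ by Lemma~\ref{lem:mass}. If $p_{\z}\leq v\ell^D$, then $\omega\leq2^dv\ell^{D-d}$ on $B(\z,\ell/2)$. As $(D-d)\gamma=D$, condition (T) yields
\[
\#\{\z\in Z\colon p_{\z}\leq v\ell^D\}\leq Cv^\gamma\qquad\text{for all }v>0 .
\]
Call $\z$ bad if $B(\z,\ell)$ contains fewer than $mp_{\z}/2$ instances of the third block, or if $Y_{\z}$ differs by more than $\rho u/2$ from its mean given the instances. By Chernoff's bound, Lemma~\ref{lem:arcsin} and Eqns.~\eqref{eq:m} and~\eqref{eq:slope}, this has probability at most $3\exp(-cNu^2p_{\z})$. Grouping the points by the dyadic size of $p_{\z}/\ell^D\geq c$, we find that some point is bad with probability at most
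\[
C\sum\nolimits_{j\geq0}2^{j\gamma}\exp(-c2^ju^2/\delta^2)\leq Ce^{-cu^2/\delta^2}.
\]

Next, fix $\x^*\in\X_\mu$ with $\eta(\x^*)\geq1-u/4$. By Lemma~\ref{lem:mass}, the unconditional probability that the first block misses $B(\x^*,(\delta/3)^{1/\beta})$ is at most $e^{-c/\delta^2}$. If it meets this ball and $U\leq1/4$, then some $\z\in Z$ is within $2\ell$ of $\x^*$, and $\eta\geq1-u/4-9L\delta\geq1-u/2$ on $B(\z,\ell)\cap\X_\mu$. If in addition no point is bad, then $|\max_{\z}Y_{\z}-\theta_1|\leq\rho u$. The minimum is handled in the same way, and Eqn.~\eqref{eq:claim} follows.

The pair $(\theta',\tN)$ is independent of the second block. We apply Lemma~\ref{lem:noise} with $u=1/4$, Eqn.~\eqref{eq:claim} with $u=\Delta(\x)/2$, and Lemmas~\ref{lem:vote} and~\ref{lem:int}. After enlarging $C$ to cover the instances with $\Delta<72L\delta$, we obtain
\[
E[\E(h_\beta)]\leq\frac CN+C\Phi(N)+C\int\Delta e^{-c\Delta^2/\delta^2}d\mu .
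\]
By (M$'$) and a dyadic decomposition in $\Delta$, the integral is at most $C\delta^{1+\alpha}=CN^{-\nu}$.\qed

\begin{lemma}\label{lem:int}
Under (M$'$) and (T), for each $a>0$ there is a constant $C_a$ such that
\[
\int\Delta\exp\big(-a\Delta^2(N\omega)^{\frac2{2+s}}\big)d\mu\leq C_a\Phi(N).
\]
\end{lemma}
\begin{proof}
Split the integral over the sets $\{t<\Delta\leq2t\}$, where $t=2^j\eps\leq1$ and $j\in\mathbb Z$. By (M$'$), the sets with $t\leq\eps$ contribute at most $C\eps^{1+\alpha}$ in total. If $\gamma=\infty$, then each other set contributes at most $Ct^{1+\alpha}\exp(-cat^2/\eps^2)$, and these terms sum to at most $C_a\eps^{1+\alpha}$. If $\gamma<\infty$, let $V$ be a standard exponential variable. By (T),
\[
\int\exp\big(-at^2(N\omega)^{\frac2{2+s}}\big)d\mu=E\Big[\mu\Big(\omega<\frac{(V/a)^{(2+s)/2}}{Nt^{2+s}}\Big)\Big]\leq C_a(Nt^{2+s})^{-\gamma}.
\]
The sets with $t>\eps$ thus contribute at most $C_aN^{-\gamma}\sum_{\eps<t\leq1}t^{1-\gamma(2+s)}$. This geometric sum is at most $C_a\Phi(N)$ in each of the three cases.
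\end{proof}

\begin{lemma}\label{lem:mass}
Suppose that (T) holds with $\gamma>1$. Let $D=d\gamma/(\gamma-1)$, with $D=d$ for $\gamma=\infty$. Then $\mu(B(\x,r))\geq cr^D$ for all $\x\in\X_\mu$ and $0<r\leq1$.
\end{lemma}
\begin{proof}
It suffices to prove this for $\mu$-almost all $\x$, since every point of $\X_\mu$ lies within $r/2$ of such a point. For $\gamma=\infty$ this is (T). Let $\gamma<\infty$, and let $\omega(\x)>0$, which holds almost everywhere. Each $\x'\in B(\x,r/2)$ has $B(\x',r/2)\subset B(\x,r)$, and so $\omega(\x')\leq(2/r)^d\mu(B(\x,r))$. Hence, by (T),
\[
\mu(B(\x,r/2))\leq\big(L(2/r)^d\mu(B(\x,r))\big)^\gamma .
\]
Put $A=2^D(2^dL)^\gamma$ and $G(r)=A^{1/(\gamma-1)}\mu(B(\x,r))/r^D$. The last inequality reads $G(r/2)\leq G(r)^\gamma$. If $G(r)<1$ for some $r\leq1$, then $G(2^{-j}r)\to0$. This is impossible, because $D\geq d$ implies $G\geq A^{1/(\gamma-1)}\omega(\x)>0$ on $(0,1]$. Thus $G\geq1$.
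\end{proof}

\subsection{Proof of Theorem~\ref{thm:adapt}}\label{sec:pf:adapt}
Again we may assume that $N$ is large. By Lemma~\ref{lem:noise} and Eqns.~\eqref{eq:small} and~\eqref{eq:delta}, $\Pr[U>1/4]\leq C\Phi(N)$. Condition on a first block with $U\leq1/4$. Then $(\log N)/3\leq J\leq C\log N$, and the grid contains an exponent $b$ with $\beta-1/J\leq b\leq\beta$. The derivative of $2b/(2b+d)$ in $b$ lies in $[0,2/d]$, and $N\omega\leq N$. Hence
\[
(N\omega)^{\frac{2b}{2b+d}}\geq e^{-6/d}(N\omega)^{\frac2{2+s}} .
\]
We use (M) on $\{\Delta\leq2U\}$, and Lemmas~\ref{lem:vote} and~\ref{lem:int} elsewhere. Averaging over the second block gives
\begin{equation}\label{eq:oracle}
E[\E(h_b)]\leq CU^{1+\alpha}+C\Phi(N).
\end{equation}

We next analyze the selection step. The argument is the usual one for hold-out under a margin condition \citep{BM06}, with an extra term for the error in $\tth$. Condition on the second block as well. For a candidate $f$, put $Q_f=\mu(f\neq h^*)$ and
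\[
g_f(\x,\hat y)=(\tth-\hat y)(f(\x)-h^*(\x))/\rho .
\]
The output $h$ minimizes the average $\bar g_f$ of $g_f$ over the third block. From $\hat\eta=\theta+\rho(\eta-1/2)$, Eqn.~\eqref{eq:var} and $\rho\leq\sigma^2$, we get
\[
|E[g_f]-\E(f)/2|\leq UQ_f,\qquad E[g_f^2]\leq2\sigma^2Q_f/\rho^2,\qquad|g_f|\leq\sigma^2/\rho^2 .
\]
Let $\lambda=\log(2JN)$ and $t=\max\{4U,\eps\}\leq1$. By Bernstein's inequality and Eqn.~\eqref{eq:m}, with probability at least $1-1/N$ all $J$ candidates satisfy
\[
|\bar g_f-\E(f)/2|\leq UQ_f+\sqrt{\frac{20Q_f\lambda}{N}}+\frac{7\lambda}{N}\leq\frac{tQ_f}{2}+\frac{27\lambda}{N\eps}.
\]
Condition (M) gives $Q_f\leq Lt^\alpha+\E(f)/(2t)$. Also $\lambda/(N\eps)=\lambda\eps^{1+s+\alpha/\gamma}\leq C\eps^{1+\alpha}$, because $s+\alpha/\gamma>\alpha$. Thus $|\bar g_f-\E(f)/2|\leq\E(f)/4+Ct^{1+\alpha}$ for all candidates. Since $\bar g_h\leq\bar g_{h_b}$, we conclude that
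\[
\E(h)\leq3\E(h_b)+CU^{1+\alpha}+C\eps^{1+\alpha}.
\]
In view of Eqn.~\eqref{eq:oracle}, it remains to average $U^{1+\alpha}$. With $u_0=\max\{\delta_N,\eps\}<1/4$, Lemma~\ref{lem:noise} gives
\[
E\big[U^{1+\alpha}I[U\leq1/4]\big]\leq u_0^{1+\alpha}+(1+\alpha)\int_{u_0}^{1/4}\frac{K_1u^\alpha}{Nu^2}\,du\leq u_0^{1+\alpha}+\frac{C}{N\eps}.
\]
Eqns.~\eqref{eq:small} and~\eqref{eq:delta} finish the proof.\qed

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor}}\label{sec:pf:lower}
In this subsection, $c$ and $C$ do not depend on $L$. We verify (H), (M), (T) and (A) with such constants, and this determines $L_0$. The marginals are finitely supported and are built from two kinds of pieces. For $0<t\leq1$, let $\ell=t^{1/\beta}$.
\begin{itemize}
\item The \emph{chain at scale $t$} has atoms $\ba_j=(-r_j,0,\ldots,0)$, where $r_j=2^j\ell\leq1$ and $j\geq0$. The atoms $\ba_0,\ldots,\ba_j$ together have mass $r_j^{\alpha\beta}/4$. Atoms of mass zero are discarded.
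\item A \emph{grid at scale $t$} is the set $\{\ell,2\ell,\ldots,M\ell\}^d$, with the same mass $p$ at each point.
\end{itemize}
Their geometry is recorded in Lemma~\ref{lem:geo}. We form \emph{components} from these pieces, and translate the components to mutual distance at least $1$. Then (H) has to be checked only within components. We write $c_1\in(0,1/8]$ for a small constant depending only on $d$ and the exponents.

\medskip\noindent\emph{Part (i).} We use Assouad's method as in \citet{AT07}, at several scales when $\gamma<1$. Let $T=\{\eps\}$ if $\gamma\geq1$, and $T=\{2^j\eps\leq1\colon j\geq0\}$ if $\gamma<1$. For $t\in T$, put $w_t=1/(Nt^{2+s})$, so that $w_t\leq w_\eps=\eps^{\alpha/\gamma}\leq1$. Put $v_t=w_t^\gamma$ if $\gamma<\infty$, and $v_\eps=\eps^\alpha$ if $\gamma=\infty$. In all cases $v_\eps=\eps^\alpha$. For each $t\in T$, take a grid at scale $t$ with
\[
M_t=\lceil(Nt^2v_t)^{1/d}\rceil,\qquad p_t=c_1/(Nt^2).
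\]
If $\gamma\geq1$, then $N\eps^2v_\eps\geq1$ by Eqn.~\eqref{eq:standing}. If $\gamma<1$, then $Nt^2v_t\geq Nt^2w_t=t^{-s}\geq1$, and so $M_tt^{1/\beta}\geq1$. The grid at scale $t$ therefore has mass between $c_1v_t$ and $2^dc_1v_t$. For small $c_1$, all grids together have mass at most $\eps^\alpha/4$.

Each grid is a component, and the chain at scale $\eps$ is added to the component of the grid at scale $\eps$. Two more components are single atoms with $\eta=0$ and $\eta=1$. They share the remaining mass equally, so each has mass at least $1/4$. Set $\eta(\ba_j)=1/2+r_j^\beta/4$. On the grid at scale $t$, set $\eta=1/2\pm t/4$, with an arbitrary sign at each point.

These distributions belong to $\cP$. Condition (A) is supplied by the two single atoms. Condition (H) holds because grid points are $t^{1/\beta}$ apart, and $\ba_j$ is at distance at least $r_j\geq\eps^{1/\beta}$ from its grid. For (M), the set $\{\Delta\leq u\}$ meets the chain in mass at most $(4u)^\alpha$, and meets the grids only if $\eps\leq4u$.

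For (T), we claim that $\omega\geq cw_t$ on the grid at scale $t$. Since $p_t/t^s=c_1w_t$, Lemma~\ref{lem:geo}(b) covers the radii up to $2\sqrt dM_tt^{1/\beta}$. These are all radii if $\gamma<1$. If $\gamma\geq1$, then Lemma~\ref{lem:geo} and Eqn.~\eqref{eq:standing} give, for the larger radii $r\leq1$,
\[
\mu(B(\z,r))/r^d\geq cr^{\alpha\beta-d}\geq c\eps^{(\alpha-s)_+}\geq cw_\eps .
\]
This proves the claim. For $\gamma<\infty$, the grid points with $\omega<w$ thus have mass at most $C\sum_{t\colon cw_t<w}w_t^\gamma\leq Cw^\gamma$. For $\gamma=\infty$, all grid points have $\omega\geq c$. Lemma~\ref{lem:geo}(a) covers the chain.

Reverse the sign at one point of the grid at scale $t$. By $\operatorname{kl}(p',p)\leq(p'-p)^2/(p(1-p))$ and Eqn.~\eqref{eq:var}, the divergence between the two laws of the sample is at most
\[
np_t\frac{(\rho t/2)^2}{\sigma^2/16}=4c_1\leq\frac12 .
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. Under independent uniform signs, any classifier therefore errs at this point with probability at least $1/4$, at a cost of $tp_t/2$. The average excess error is at least $(c_1/8)\sum_{t\in T}tv_t$.

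If $\gamma(2+s)>1$, the term $t=\eps$ of this sum equals $\Phi(N)$. Otherwise $tv_t=N^{-\gamma}t^{1-\gamma(2+s)}$. For $\gamma(2+s)=1$ there are at least $c\log N$ equal terms, and for $\gamma(2+s)<1$ we use the term with $t>1/2$. This proves (i).

\medskip\noindent\emph{Part (ii).} By (i), it suffices to show that $W(h,\cP)\geq c\Psi(N)$. We hide one slightly raised point among many, as in lower bounds for testing in supremum norm \citep{LT00}. Its presence changes the noise proportion, and with it the Bayes label of an atom elsewhere. For $1\leq\lambda\leq\log N$, let
\[
\delta=\Big(\frac\lambda N\Big)^{\frac1{2+s+\kappa_*}},\qquad
\zeta=\begin{cases}s-\kappa_*(\gamma-1)&\text{if }1<\gamma<\infty,\\ s&\text{otherwise.}\end{cases}
\]
Then $\delta\leq1$ and $\zeta\geq0$, with $\zeta=0$ exactly for saturated exponents.

There are three components. The first is the chain at scale $\delta$. The second is a grid $G$ at scale $\delta$ with $M=\lceil\delta^{-\zeta/d}\rceil$ and $p=c_1\delta^{s+\kappa_*}$, together with an atom $\x^+$ at its origin. The third is an atom $\x^-$. For small $c_1$, we have $\mu(G)\leq\delta^{s+\kappa_*-\zeta}/4\leq1/4$. The atoms $\x^+$ and $\x^-$ share the remaining mass equally. Define
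\[
g_0(\x^-)=0,\qquad g_0=3-\delta\text{ on }G\cup\{\x^+\},\qquad g_0(\ba_0)=\frac32-\frac\delta4,\qquad g_0(\ba_j)=\frac32+\frac{r_j^\beta}4\ \ (j\geq1).
\]
For $\z\in G$, let $g_{\z}$ agree with $g_0$ except that $g_{\z}(\z)=3$. We consider a null model and one alternative for each $\z\in G$, all with the same $\mu$ and $\tau_-$:
\[
\eta_0=\frac{g_0}{3-\delta},\quad\tau_+'=\tau_++\frac{(1+\delta)\rho}4;\qquad\qquad\eta_{\z}=\frac{g_{\z}}3,\quad\tau_+'=\tau_++\frac\rho4 .
\]
The corrupted conditional probabilities are $\tau_-+\rho g_0/4$ and $\tau_-+\rho g_{\z}/4$. They differ only at $\z$.

We check membership in $\cP$.
\begin{itemize}
\item[(H)] In the second component, values differ by at most $\delta$ and distances are at least $\delta^{1/\beta}$. On the chain, $|g_0(\ba_j)-g_0(\ba_0)|\leq r_j^\beta/2\leq(r_j-r_0)^\beta$ for $j\geq1$. The other pairs are covered by $|r_i^\beta-r_j^\beta|\leq|r_i-r_j|^\beta$.
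\item[(M)] The value $g_0(\ba_j)$ is at distance at least $r_j^\beta/4$ from both $3/2$ and $(3-\delta)/2$, for all $j\geq0$. So $\Delta(\ba_j)\geq r_j^\beta/12$ in every model. Off the chain, $\Delta\geq1/6$.
\item[(T)] Lemma~\ref{lem:geo}(b) and $\mu(\{\x^+\})\geq1/4$ give $\omega\geq c\delta^{\kappa_*}$ on $G$. If $\gamma=\infty$, then $\kappa_*=0$. If $\gamma<\infty$, then $s+\kappa_*-\zeta\geq\kappa_*\gamma$, and so $\mu(G)\leq(\delta^{\kappa_*})^\gamma$. Lemma~\ref{lem:geo}(a) covers the chain.
\item[(A)] For $y=0$, use $\x^-$. In the null model $\eta_0(\x^+)=1$, so this model even belongs to $\cP_0$. In the alternative $\z$, use $\x^+$ for $t\geq\delta/3$. For $t<\delta/3$ use $\z$, where $\eta_{\z}(\z)=1$ and $\omega(\z)\geq c\delta^{\kappa_*}\geq ct^\kappa$.
\end{itemize}

The Bayes label of $\ba_0$ is $1$ in the null model and $0$ in every alternative. This atom has mass $\delta^\alpha/4$ and $\Delta(\ba_0)\geq\delta/12$. In every model, therefore,
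\begin{equation}\label{eq:cost}
E[\E(h)]\geq\frac{\delta^{1+\alpha}}{24}\Pr[h(\ba_0)\neq h^*(\ba_0)],\qquad\text{where }\delta^{1+\alpha}=(\lambda/N)^\nu .
\end{equation}
Let $P_0$ and $P_{\z}$ be the laws of the sample, and $\Lambda_{\z}=dP_{\z}/dP_0$. For one example, the likelihood ratio minus $1$ has mean zero and vanishes unless the instance is $\z$. Hence $E_0[\Lambda_{\z}\Lambda_{\z'}]=1$ for $\z\neq\z'$. By Eqn.~\eqref{eq:var},
\begin{equation}\label{eq:second}
E_0[\Lambda_{\z}^2]\leq\Big(1+p\frac{(\rho\delta/4)^2}{\sigma^2/16}\Big)^n\leq e^{Np\delta^2}=e^{c_1\lambda}.
\end{equation}
The uniform mixture $\bar P$ of the $P_{\z}$ thus satisfies $\chi^2(\bar P,P_0)\leq(e^{c_1\lambda}-1)/M^d$.

For saturated exponents, take $\lambda=1$. Otherwise take $\lambda=\log N\leq\sqrt N$ and $c_1\leq\zeta/(2(2+s+\kappa_*))$, so that $M^d\geq\delta^{-\zeta}\geq N^{c_1}$. In both cases $\chi^2(\bar P,P_0)\leq1$, so the total variation distance is at most $1/2$, and
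\[
P_0[h(\ba_0)=0]+\bar P[h(\ba_0)=1]\geq1/2 .
\]
By Eqn.~\eqref{eq:cost}, some model has $E[\E(h)]\geq\Psi(N)/96$. This proves (ii).

\medskip\noindent\emph{The cube.} For $\gamma\geq1$, each construction has three components, and its grid has $M\ell\leq2$. The support thus fits into a cube whose side depends only on $d$. Shrinking it into $[0,1]^d$ multiplies the H\"older constant by a constant and does not decrease $\omega$. In all constructions, $\eta$ extends to the whole space with the same H\"older constant, as $\min\{1,\min_{\x'\in\X_\mu}(\eta(\x')+L\|\x-\x'\|^\beta)\}$. Theorem~\ref{thm:lower} is proved.\qed

\medskip\noindent\emph{Proof of Corollary~\ref{cor}.} Part (ii) is the case $\beta=1$, $\gamma=\kappa=\infty$. Part (i) is the case $\beta=\gamma=1$, once (T) is known for every $\mu$ on the cube. This fact appears in \citet{RCS21}, and we recall the argument. For each $\x$ with $\omega(\x)<w$, choose $r_{\x}\leq1$ with $\mu(B(\x,r_{\x}))<wr_{\x}^d$. By Vitali's lemma, there are disjoint balls $B(\x_i,r_{\x_i}/5)$ such that the balls $B(\x_i,r_{\x_i})$ cover $\{\omega<w\}$. Comparing volumes gives $\sum_ir_{\x_i}^d\leq C$, and hence $\mu(\omega<w)\leq Cw$.\qed

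\begin{lemma}\label{lem:geo}
Let $\ell=t^{1/\beta}$.
\begin{itemize}
\item[(a)] If $\mu$ contains the chain at scale $t$, then $\mu(B(\bm0,r))\geq cr^{\alpha\beta}$ for $\ell\leq r\leq1$. For $\gamma<\infty$, the atoms of the chain with $\omega<w$ have total mass at most $Cw^\gamma$. For $\gamma=\infty$, all its atoms have $\omega\geq c$.
\item[(b)] If $\mu$ contains a grid at scale $t$ and $\z$ is a point of it, then $\mu(B(\z,r))\geq c\,p\,(r/\ell)^d$ for $r\leq2\sqrt dM\ell$. For larger $r$, we have $B(\z,r)\supset B(\bm0,r/2)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) For $\ell\leq r\leq1$, the atoms with $r_i\leq r$ have total mass at least $(r/2)^{\alpha\beta}/4$. They lie in $B(\bm0,r)$, and also in $B(\ba_j,r)$ if $r\geq r_j$. For $r<r_j$, we use that a retained atom $\ba_j$ has mass at least $cr_j^{\alpha\beta}$. Hence $\omega(\ba_j)\geq cr_j^{(\alpha\beta-d)_+}$, which settles the case $\alpha\beta\leq d$. If $\alpha\beta>d$, then Eqn.~\eqref{eq:standing} gives $\gamma\leq\alpha\beta/(\alpha\beta-d)$. The atoms with $\omega<w$ then have mass at most $\min\{1,(w/c)^{\alpha\beta/(\alpha\beta-d)}\}\leq(w/c)^\gamma$.

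(b) In each coordinate, at least $\min\{M,r/(\ell\sqrt d)\}$ grid values lie within $r/\sqrt d$ of that of $\z$. This number is at least $r/(2\ell\sqrt d)$ for $r\leq2\sqrt dM\ell$. The second claim follows from $\|\z\|\leq\sqrt dM\ell$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:price}}\label{sec:pf:price}
Use the construction for Theorem~\ref{thm:lower}(ii) with $\lambda=\min\{1,\xi/2\}\log N$, which is at least $1$ for large $N$. The grid is a single point $\z$. The null model belongs to $\cP_0$, so the hypothesis and Eqn.~\eqref{eq:cost} give $P_0[h(\ba_0)=0]\leq24N^{-\xi}$. Following \citet{L90} and \citet{BL96}, we transfer this bound to the alternative. By the Cauchy--Schwarz inequality and Eqn.~\eqref{eq:second},
\[
P_{\z}[h(\ba_0)=0]\leq\big(24e^{c_1\lambda}N^{-\xi}\big)^{1/2}\leq\big(24N^{-\xi/2}\big)^{1/2}\leq1/2
\]
for large $N$. Eqn.~\eqref{eq:cost} now gives $W(h,\cP)\geq(\lambda/N)^\nu/48$.\qed

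\section{Conclusion}\label{sec:con}
Random label noise has two effects on nonparametric classification. It reduces the sample size from $n$ to $N$, and, when its proportions are unknown, it adds the term $\Psi(N)$ to the excess error. We have determined both effects up to constants, and have given a nearest neighbor rule that needs no tuning. The results are theoretical, and the constants have not been optimized. Our adaptive bound does not cover the boundary case $\alpha(1-1/\gamma)=s$ or the weaker margin condition (M$'$), although the minimax rates do. Exact rates for smoothness $\beta>1$ and for more than two classes are also left open.

\end{document}
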